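\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\title{Value of History under Private Tastes:\\ A Cube-Root Law and the Optimal Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of history is what an agent gains from seeing her predecessors' actions in addition to her own signal. Sato and Shimizu show that a mixture of full and no information maximizes it when identical agents face a symmetric binary choice. We study the problem when agents have private, smoothly distributed tastes. For finitely many states and actions, under curvature and identification conditions, we find up to a constant factor the largest value of history compatible with a given private value of the signal. The maximal social value of history falls short of the value of full information by order $(1-\delta)^{1/3}$, where $\delta$ is the discount factor.

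With two states and two actions, we solve the design problem as $\delta\to1$. An explicit convex program gives the exact constant, and its unique solution gives the limiting composition of optimal information. Under uniform tastes, conclusive signals supply all of the private value. Under small normal taste shocks to the symmetric model, they supply almost none. In a market for history with a patient seller, adding tastes to the record raises total surplus and harms buyers.
\end{abstract}

\section{Introduction}\label{sec:intro}

A record of past choices is useful because the people who made them knew something. \citet{SSa} call the resulting gain the \emph{value of history}, and they ask which structure of private information makes it largest. The answer bounds the return to keeping records. It also tells us what information a seller of records would like her customers to have. Their answer is a mixture of full and no information: each agent either learns the state or learns nothing.

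Their agents all have the same preferences. One person who breaks from the crowd then reveals the state, and actions are as useful as the signals behind them. Actual records are harder to read. A lender who rejects a popular borrower may have bad news, or may just have a high cost of funds. Once tastes are private, actions lose information at a rate that depends on the signal structure and on the public belief. The benchmark of observed signals, on which the solution for identical agents rests, is then out of reach.

This paper asks the same question for such a population. \emph{How valuable can history be when tastes are private, and which information structure attains that value?} We keep the standard sequential model and give each agent an independent taste, with a smooth distribution, that others do not see. We have three main results.

The first covers any finite numbers of states and actions, under curvature and identification conditions (Assumption~\ref{ass}). Let $c$ be the value of the signal to an agent who sees no history, and let $\bar c$ be the value of full information. Up to a constant factor, the largest possible value of history for agent $i$ is
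\[
(\bar c-c)\min\{1,(i-1)c^2\}.
\]
History thus accumulates value at the \emph{square} of the private value of a signal. It follows that the maximal social value of history falls short of $\bar c$ by order $(1-\delta)^{1/3}$. In the model of Sato and Shimizu the order is $(1-\delta)^{1/2}$.

The second result solves the design problem as $\delta\to1$ for two states, two actions, any prior, and any continuous positive density of tastes. We describe an information structure by its private value and its \emph{profile}, which records the share of that value due to each private belief. The optimization over all information structures, each with its own equilibrium dynamics, reduces to minimizing an explicit convex function of the profile. The minimum gives the exact constant in the cube-root law. The minimizer is unique, and the profiles of optimal information structures converge to it.

The third result describes this minimizer. If some agents choose each action whatever their beliefs, and the taste distribution is analytic, it is supported on the two conclusive beliefs and finitely many others. With uniform tastes, only conclusive signals are used. But if a small normal taste shock is added to the model of Sato and Shimizu, almost all of the private value comes from faint signals. For a sufficiently patient designer, their mixture therefore ceases to be optimal under an arbitrarily small perturbation of this kind. It remains within a constant factor of optimal in each of our environments.

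We then turn to the market in which a monopolist sells access to the record. In the binary model, two thirds of the surplus that a patient seller fails to capture goes to buyers, and one third is lost to slow learning. A patient planner who weights the seller more than the buyers chooses the same profile on a larger scale. Finally, a seller who may record tastes along with actions returns to the square-root rate. If she is patient, this raises total surplus and lowers buyer surplus, because she then provides less private information.

\subsection{Related Literature}

The closest work is \citet{SSa}, from which we take the value of history, the design question, and the market. \citet{SSb} compare information structures across all common decision problems and show that mixtures of full and no information attain the payoffs of observed signals. That property fails in our environments, and we do not use their results.

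The model descends from \citet{Ban} and \citet{BHW}. Private tastes are studied by \citet{SmS} and \citet{GPR}, who ask whether learning is complete for given signals. \citet{HMT} and \citet{RV} study the speed of learning among identical agents. The idea that noise in observed actions squares their informativeness is familiar from the linear Gaussian model of \citet{Viv}. His cube root describes the growth of public precision over time for fixed signals. Ours comes from optimizing over all signals, and the structures that we construct have exponentially decaying losses.

On the design side, \citet{AGS} choose private signals to induce a herd on a preferred action. \citet{BHJ} fix the signals and study disclosure and transfers. \citet{Zho} compares jump and diffusion signals for a single decision maker who controls her information over time. In recent work on markets, \citet{KL} let buyers see their signals before paying for a record. \citet{KS} study the sale of direct information to buyers who observe past actions. Their buyers have private stakes but rank actions alike.

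Three of our tools are borrowed. The objective is an instance of the Green function formula for diffusions \citep[Chapter~15]{KT}. The optimality condition is of the type introduced for experimental design by \citet{KW}. The step from analyticity to finite support follows an idea of \citet{Smi}. We prove the versions that we need.

\section{Model}\label{sec:model}

The state $\omega$ lies in a finite set $\Omega$ with $|\Omega|\ge2$, and the prior $\mu$ has full support. Agents $i=1,2,\dots$ choose in turn from a finite set $A$. Agent $i$ has an integrable payoff $u(a,\omega,\theta_i)$. The tastes $\theta_i$ are i.i.d.\ and independent of the state and the signals. She observes her own taste, all earlier actions, and a private signal. Given the state, signals are independent draws from a common information structure $\pi$ with finitely many realizations.

We identify $\pi$ with the distribution $\tau$ of the private belief $q\in\Delta(\Omega)$. This can be any finitely supported distribution with mean $\mu$. In state $\omega$, the law of $q$ is $(q_\omega/\mu_\omega)\tau(dq)$. Let $x_i$ be the public belief given the first $i-1$ actions, so that $x_1=\mu$. A public belief $x$ and a private belief $q$ combine into the posterior $x\oplus q$, where
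\[
(x\oplus q)_\omega=\frac{x_\omega q_\omega/\mu_\omega}{N(x,q)},\qquad N(x,q)=\sum_{\omega}\frac{x_\omega q_\omega}{\mu_\omega}.
\]
We set $x\oplus q=x$ if $N(x,q)=0$. Let $e_\omega$ denote certainty of $\omega$. The expected payoff at belief $x$, averaged over tastes, is
\[
v(x)=\E_\theta\Big[\max_{a\in A}\sum_\omega x_\omega u(a,\omega,\theta)\Big].
\]

\begin{assumption}\label{ass}
(a) At each belief $x$, the best action is unique for almost every taste. Its distribution $\rho(x)\in\Delta(A)$ is Lipschitz in $x$, and $\rho(\mu)$ has full support.
(b) $\rho(e_\omega)\ne\rho(e_{\omega'})$ whenever $\omega\neq\omega'$.
(c) On $\Delta(\Omega)$, the function $v$ is strongly convex and has a Lipschitz gradient.
\end{assumption}

We maintain this assumption throughout. It holds, for instance, when agents try to match one of many states and have additive logit shocks. Part (c) requires every kind of information to be useful to some tastes.\footnote{This is a real restriction. It excludes, for example, two actions with additive shocks and three or more states.} By part (a) and induction, the Bayes--Nash equilibrium is unique up to null events. We write $V_i(\pi)$ for the ex-ante equilibrium payoff of agent $i$, and $V(\pi)=V_1(\pi)$.

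Our exact results concern the \emph{binary environment}, in which $\Omega=A=\{0,1\}$ and
\[
u(a,\omega,\theta)=a(\omega-\theta).
\]
Here $\theta$ is an integrable real random variable with a continuous distribution function $F$. We require the restriction of $F$ to $[0,1]$ to have a continuous and strictly positive derivative $f$. Beliefs are identified with the probability of state $1$. An agent with posterior $x$ takes action $1$ with probability $F(x)$, and $v''=f$, so Assumption~\ref{ass} holds. The model of \citet{SSa} is the degenerate case $\mu=1/2$ and $\theta\equiv1/2$.

\section{Value of History}\label{sec:main}

\begin{definition}[\citealp{SSa}]
The \emph{value of history for agent $i$} is $\V_i(\pi)=V_i(\pi)-V(\pi)$. For $\delta\in(0,1)$, the \emph{social value of history} is $\V(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\V_i(\pi)$.
\end{definition}

Let $r(x)=\sum_\omega x_\omega v(e_\omega)-v(x)$ be the value of full information at belief $x$. Put $\bar c=r(\mu)$ and $\bar V=v(\mu)+\bar c$. The \emph{private value} and the \emph{learning loss} of $\pi$ are
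\[
c(\pi)=V(\pi)-v(\mu),\qquad L(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\big(\bar V-V_i(\pi)\big).
\]
They satisfy
\begin{equation}\label{eq:split}
\bar c-\V(\pi)=c(\pi)+L(\pi).
\end{equation}
Strong signals leave history little to add, while weak signals make it slow to accumulate.

\begin{definition}
The \emph{shortfall} is $G(\delta)=\bar c-\sup_\pi\V(\pi)$. A family $(\pi_\delta)$ is \emph{asymptotically optimal} if $\bar c-\V(\pi_\delta)\sim G(\delta)$, where $\sim$ means that the ratio tends to one as $\delta\to1$.
\end{definition}

Let $\pi^\eta$ be the mixture that reveals the state with probability $\eta$ and is otherwise uninformative. Its private value is $\eta\bar c$.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, there is a constant $K\geq1$, depending only on the prior, the payoffs, and the taste distribution, with the following properties.
\begin{enumerate}
\item For every $\pi$ and every $i$, writing $c=c(\pi)$,
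\[
\V_i(\pi)\ \le\ K(\bar c-c)\min\{1,(i-1)c^2\}\ \le\ K^2\,\V_i(\pi^{c/\bar c}).
\]
\item For every $\delta$,
\[
K^{-1}(1-\delta)^{1/3}\le G(\delta)\le K(1-\delta)^{1/3}.
\]
\item If $c(\pi_\delta)+L(\pi_\delta)=O((1-\delta)^{1/3})$ as $\delta\to1$, then each of the two terms is of exact order $(1-\delta)^{1/3}$.
\end{enumerate}
\end{theorem}

The square has a simple source. Let $p_\omega(x)\in\Delta(A)$ be the law of an agent's action in state $\omega$ at public belief $x$. Each ratio $q_\omega/\mu_\omega$ has mean one under $\tau$, so
\begin{equation}\label{eq:key}
p_\omega(x)-p_{\omega'}(x)=\int\big[\rho(x\oplus q)-\rho(x)\big]\Big(\frac{q_\omega}{\mu_\omega}-\frac{q_{\omega'}}{\mu_{\omega'}}\Big)\tau(dq).
\end{equation}
Both factors are of order $|q-\mu|$. Choice frequencies therefore differ across states by at most a multiple of the variance of $q$, which is of the order of $c$. Tastes add noise of order one, so about $c^{-2}$ observations are needed to detect the difference. Balancing $c$ against $(1-\delta)/c^2$ in \eqref{eq:split} gives the cube root. The proofs of the theorems are in the Appendix.

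For the rest of this section, consider the binary environment. Define
\[
b(q)=v(q)-v(\mu)-F(\mu)(q-\mu).
\]
This is the gain from acting on the private belief $q$ instead of the prior, and $c(\pi)=\int b\,d\tau$.

\begin{definition}
The \emph{profile} of an informative $\pi$ is the probability measure $\lambda_\pi(dq)=b(q)\tau(dq)/c(\pi)$ on $[0,1]$.
\end{definition}

For $x\in(0,1)$, $q\in[0,1]\setminus\{\mu\}$, and a finite measure $\lambda$ on $[0,1]$, let
\begin{gather*}
k(x,q)=\frac{(q-\mu)\,[F(x\oplus q)-F(x)]}{\mu(1-\mu)\,b(q)},\qquad
k(x,\mu)=\frac{2f(x)\,x(1-x)}{f(\mu)\,\mu^2(1-\mu)^2},\\
d_\lambda(x)=\int k(x,q)\,\lambda(dq).
\end{gather*}
By \eqref{eq:key}, the probability of action $1$ at public belief $x$ is higher in state $1$ than in state $0$ by exactly $c(\pi)\,d_{\lambda_\pi}(x)$. Finally, define
\begin{gather*}
w(x)=\frac{2\min\{x(1-\mu),\,\mu(1-x)\}\;r(x)\,F(x)\,(1-F(x))}{x^2(1-x)^2},\\
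J(\lambda)=\int_0^1\frac{w(x)}{d_\lambda(x)^2}\,dx .
\end{gather*}
Both $k$ and $w$ are explicit in the prior and the taste distribution.

\begin{theorem}\label{thm:sharp}
Consider the binary environment.
\begin{enumerate}
\item $J$ is convex and has a unique minimizer $\lambda^*$ among probability measures on $[0,1]$. The minimum $J^*$ is positive and finite. A probability measure $\lambda$ with $J(\lambda)<\infty$ equals $\lambda^*$ if and only if
\begin{equation}\label{eq:foc}
\psi_\lambda(q):=\int_0^1\frac{w(x)\,k(x,q)}{d_\lambda(x)^3}\,dx\le J(\lambda)\quad\text{for all }q\in[0,1].
\end{equation}
In that case, equality holds for $\lambda$-almost every $q$.
\item As $\delta\to1$,
\[
G(\delta)\sim\tfrac32\,\big(2J^*(1-\delta)\big)^{1/3}.
\]
\item Every asymptotically optimal family satisfies $c(\pi_\delta)\sim(2J^*(1-\delta))^{1/3}$, and its profiles converge weakly to $\lambda^*$.
\end{enumerate}
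\end{theorem}

The idea is as follows. When $c$ is small, even a conclusive private signal moves an interior public belief only slightly, since observers attribute most of an action to taste. The public belief then behaves like a diffusion whose variance per period is $c^2\sigma_\lambda^2(x)$, where
\[
\sigma_\lambda^2(x)=\frac{x^2(1-x)^2\,d_\lambda(x)^2}{F(x)(1-F(x))}.
\]
The total loss along this diffusion is $J(\lambda)/c^2$. The designer thus minimizes $c+(1-\delta)J(\lambda)/c^2$, and the choice of profile separates from the choice of scale. Extreme public beliefs need separate treatment, because the approximation is not uniform there.

We next describe the optimal profile. Mass at $0$ or $1$ stands for conclusive signals, and mass at or near $\mu$ stands for faint ones.

\begin{theorem}\label{thm:shape}
Consider the binary environment.
\begin{enumerate}
\item If $F(0)>0$ and $F(1)<1$, then $0$ and $1$ are isolated atoms of $\lambda^*$. If $F$ is also real analytic on a neighborhood of $[0,1]$, then $\lambda^*$ has finite support.
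\item If $f$ is constant on $[0,1]$, then $\lambda^*$ is supported on $\{0,1\}$. If also $\mu=F(1/2)=1/2$, then $\lambda^*$ is the profile of the mixtures of full and no information.
\item Let $\mu=1/2$, and let $\theta$ be normal with mean $1/2$ and standard deviation $s$. As $s\to0$, $\lambda^*$ converges weakly to the unit mass at $1/2$. In particular, for every sufficiently small $s>0$, no family of mixtures of full and no information is asymptotically optimal.
\end{enumerate}
\end{theorem}

The designer wants signals that change many actions but are worth little to their recipients. A faint signal changes the actions of agents who are close to indifference, and on average they gain only half of the movement in their belief. When tastes are concentrated, those who switch after a conclusive signal gain nearly all of it. At the prior, faint signals are then about twice as effective per unit of private value. Conclusive signals are still needed to correct extreme public beliefs. But choices at such beliefs are almost free of taste noise, so very few conclusive signals suffice. Note the order of limits in part 3: first $\delta\to1$, and then $s\to0$.

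As an example of part 2, let $\mu=1/2$ and let $\theta$ be uniform on $[0,1]$. Then $w(x)=\min\{x,1-x\}/2$ and $d_{\lambda^*}\equiv8$. Hence $J^*=1/512$, and
\[
\sup_\pi\V(\pi)=\frac18-\Big(\frac3{16}+o(1)\Big)\big(2(1-\delta)\big)^{1/3}.
\]

\section{Application: Markets for History}\label{sec:market}

\subsection{Set-Up}

We use the market of \citet{SSa}. A monopolist with discount factor $\delta$ records the actions of her customers and charges for access to the record. Its length is public. Prices may depend on the date and the length, but not on the contents. A buyer decides whether to subscribe before she learns her signal and her taste. For example, a lender contracts with a data provider before she knows what her funds will cost when an application arrives.

A buyer who would be the $n$th customer is willing to pay $\V_n(\pi)$. This is nondecreasing in $n$, since a longer record is more informative. The seller therefore serves everyone and charges buyer $i$ the price $\V_i(\pi)$. Seller surplus is $\V(\pi)$, buyer surplus is $V(\pi)=v(\mu)+c(\pi)$, and total surplus is $\bar V-L(\pi)$.

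\subsection{Optimal Information Structures}

The seller maximizes $\V(\pi)$. A planner maximizes $\alpha V(\pi)+(1-\alpha)\V(\pi)$ for some $\alpha\in(0,1)$. By \eqref{eq:split}, the planner minimizes
\begin{equation}\label{eq:planner}
(1-2\alpha)\,c(\pi)+(1-\alpha)\,L(\pi).
\end{equation}
Full information is thus optimal for her if $\alpha\ge1/2$.

\begin{proposition}\label{prop:planner}
Consider the binary environment and let $\delta\to1$.
\begin{enumerate}
\item Along every asymptotically optimal family for the seller, $c(\pi_\delta)\sim2L(\pi_\delta)$.
\item Let $\alpha<1/2$, and take any family along which the ratio of \eqref{eq:planner} to its infimum tends to one. Its profiles converge to $\lambda^*$. The ratio of its private value to that of the seller's family tends to $\big((1-\alpha)/(1-2\alpha)\big)^{1/3}>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:sharp} gives $c+L\sim\frac32c$, which is part 1. The Appendix proves Theorem~\ref{thm:sharp} for the objective $c+\gamma L$ with any $\gamma>0$. The limiting profile is $\lambda^*$, and $c\sim(2\gamma J^*(1-\delta))^{1/3}$. Taking $\gamma=(1-\alpha)/(1-2\alpha)$ gives part 2.
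\end{proof}

Relative to such a planner, the monopolist provides the right kind of information in too small an amount. Neither ratio in the proposition depends on the prior or the taste distribution.

\subsection{Recorded Tastes Model}

Now suppose that each entry in the record shows the customer's taste along with her action. We keep the same notation, and we return to the general model.

\begin{proposition}\label{prop:privacy}
Under Assumption~\ref{ass}, the shortfall with recorded tastes is of exact order $(1-\delta)^{1/2}$. Suppose that the seller uses an asymptotically optimal family in each regime. Then, for $\delta$ close to one, recording tastes raises seller surplus and total surplus, and it lowers buyer surplus.
\end{proposition}

\begin{proof}
We use the function $H$ and the convention on constants from the Appendix. Let $a(x,\theta)$ be the best action at belief $x$. Under $\pi^\eta$, an agent with taste $\theta$ in state $\omega$ plays $a(x,\theta)$ with probability $1-\eta$ and $a(e_\omega,\theta)$ with probability $\eta$. If $a(e_\omega,\theta)\ne a(e_{\omega'},\theta)$, the Hellinger affinity of her action laws in the two states is at most $\sqrt{1-\eta}$. Such tastes have positive probability by Assumption~\ref{ass}(b). The argument of Lemma~\ref{lem:H}, averaged over $\theta$, gives $\E H(x_{i+1})\le(1-\eta/C)\E H(x_i)$ and hence $L(\pi^\eta)\le C(1-\delta)/\eta$. Taking $\eta=\sqrt{1-\delta}$ proves the upper bound.

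For the lower bound, let $\tilde x_i$ be the belief given the first $i-1$ signals and tastes. By \eqref{eq:basic}, each increment of this martingale has second moment at most $Cc$. Since $x_i$ is a conditional expectation of $\tilde x_i$, Lemma~\ref{lem:var} gives $\V_i(\pi)\le C(i-1)c$. The derivation of \eqref{eq:Llower}, with $c$ in place of $c^2$, gives $L\ge C^{-1}\min\{1,(1-\delta)/c\}$ whenever $c\le\bar c/4$. Hence $c+L\ge C^{-1}\sqrt{1-\delta}$ for every $\pi$.

With recorded tastes, the seller's $c$ and $L$ are both $O((1-\delta)^{1/2})$. Without them, both are of exact order $(1-\delta)^{1/3}$ by Theorem~\ref{thm:rate}. The comparisons follow.
\end{proof}

Buyers here have no direct concern for privacy, and no price depends on their tastes. They benefit from keeping tastes out of the record because the seller must then give them better signals to make the record worth buying.

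\appendix
\section{Omitted Proofs}

The letter $C$ denotes a positive constant that depends only on the prior, the payoffs, and the taste distribution. It may change from line to line. We write $c=c(\pi)$. Since $r$ is concave and nonnegative, and beliefs are martingales,
\begin{equation}\label{eq:loss}
0\le\bar V-V_i(\pi)=\E\,r(x_i\oplus q_i)\le\E\,r(x_i),
\end{equation}
where $q_i$ is the private belief of agent $i$.

\begin{lemma}\label{lem:small}
For all $\pi$, $x$, and $q$,
\begin{equation}\label{eq:basic}
|x\oplus q-x|\le C|q-\mu|,\qquad\int|q-\mu|^2\,d\tau\le Cc .
\end{equation}
For $\omega,\omega'$ in the support of $x$, we have $|p_\omega(x)-p_{\omega'}(x)|\le Cc$ and $|p_\omega(x)-\rho(x)|\le C\sqrt c$.
\end{lemma}

\begin{proof}
We have $(x\oplus q)_\omega-x_\omega=x_\omega(q_\omega/\mu_\omega-N)/N$. Each ratio $q_\omega/\mu_\omega$ is within $C|q-\mu|$ of one, and so is their average $N$. This gives the first inequality for $q$ in a fixed neighborhood of $\mu$. Outside that neighborhood it is trivial. The second inequality follows from strong convexity, because $c=\int v\,d\tau-v(\mu)$ and $\tau$ has mean $\mu$. The third follows from \eqref{eq:key}, \eqref{eq:basic}, and the Lipschitz property of $\rho$. Finally, $|p_\omega(x)-\rho(x)|\le C\int|q-\mu|\,d\tau\le C\sqrt c$.
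\end{proof}

Let $H(x)=\sum\sqrt{x_\omega x_{\omega'}}$, where the sum is over unordered pairs of distinct states.

\begin{lemma}\label{lem:H}
Suppose that $p_\omega(x)$ and $p_{\omega'}(x)$ are at total variation distance at least $D>0$ for every $x$ and all distinct $\omega,\omega'$ in its support. Then
\[
\E[H(x_{i+1})\mid x_i]\le\Big(1-\frac{D^2}2\Big)H(x_i),\qquad \E\Big[\sum_{j\ge i}r(x_j)\Bigm| x_i\Big]\le\frac{C\,H(x_i)}{D^2}.
\]
\end{lemma}

\begin{proof}
By Bayes' rule, one step multiplies the expectation of $\sqrt{x_\omega x_{\omega'}}$ by the Hellinger affinity $\sum_a\sqrt{p_\omega(x)(a)\,p_{\omega'}(x)(a)}$. This is at most $\sqrt{1-D^2}\le1-D^2/2$. Next, let $\omega$ be a most likely state under $x$. Since $r$ is Lipschitz and $r(e_\omega)=0$, we have $r(x)\le C\sum_{\omega'\ne\omega}x_{\omega'}\le CH(x)$. Summing a geometric series completes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
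Whether or not tastes are recorded, both $\V_i(\pi)$ and $H(\mu)-\E H(x_i)$ are at most $C\,\E|x_i-\mu|^2$.
\end{lemma}

\begin{proof}
Fix a closed ball $U$ around $\mu$ in the relative interior of $\Delta(\Omega)$. Suppose that $\phi$ is bounded on $\Delta(\Omega)$ and has a bounded Lipschitz gradient on $U$. Then, on the whole simplex, $\phi$ differs from its tangent at $\mu$ by at most a constant times $|x-\mu|^2$. The constant depends only on these bounds and on $U$. As $\E x_i=\mu$, the difference $|\E\phi(x_i)-\phi(\mu)|$ is at most that constant times $\E|x_i-\mu|^2$.

This applies to $H$. It also applies to $\phi_q(x)=N(x,q)\,v(x\oplus q)$ uniformly in $q$, because $N(x,q)\ge\min_\omega x_\omega/\mu_\omega$ is bounded away from zero on $U$. To conclude, note that $\V_i(\pi)=\int[\E\phi_q(x_i)-\phi_q(\mu)]\,\tau(dq)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Part 1.} Let $\bar p(x)=\sum_\omega x_\omega p_\omega(x)$. By Lemma~\ref{lem:small} and Assumption~\ref{ass}(a), there are $c_0\in(0,\bar c/2]$ and a ball $U$ around $\mu$ such that $\bar p(x)(a)\ge1/C$ for all $a$, provided $x\in U$ and $c\le c_0$. Action $a$ changes the coordinate $x_\omega$ by
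\[
x_\omega\,\frac{p_\omega(x)(a)-\bar p(x)(a)}{\bar p(x)(a)},
\]
which is then at most $Cc$ in absolute value. Let $T$ be the first time that the public belief is outside $U$. Since the simplex is bounded, $|x_i-\mu|\le C|x_{i\wedge T}-\mu|$. Martingale increments are orthogonal, so Lemma~\ref{lem:var} gives
\[
\V_i(\pi)\le C\,\E|x_{i\wedge T}-\mu|^2\le C(i-1)c^2\qquad\text{if }c\le c_0 .
\]
We always have $\V_i(\pi)\le\bar c-c$. For $c\le c_0$ these two bounds give the first inequality, since $\bar c-c\ge\bar c/2$. For $c>c_0$ and $i\ge2$, the bound $\bar c-c$ suffices, since $\min\{1,(i-1)c^2\}\ge\min\{1,c_0^2\}$. For $i=1$ all terms vanish.

Under $\pi^\eta$ we have $p_\omega(x)=(1-\eta)\rho(x)+\eta\rho(e_\omega)$. By Assumption~\ref{ass}(b), Lemma~\ref{lem:H} applies with $D=\eta/C$ when $\eta>0$. Using strong convexity, Lemma~\ref{lem:var}, and Lemma~\ref{lem:H} in turn,
\begin{align*}
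\V_i(\pi^\eta)&=(1-\eta)\big(\E v(x_i)-v(\mu)\big)\ \ge\ C^{-1}(1-\eta)\,\E|x_i-\mu|^2\\
&\ge C^{-1}(1-\eta)\big(H(\mu)-\E H(x_i)\big)\ \ge\ C^{-1}(1-\eta)\min\{1,(i-1)\eta^2\}.
\end{align*}
Taking $\eta=c/\bar c$ gives the second inequality.

\emph{Part 2.} By \eqref{eq:loss} and Lemma~\ref{lem:H}, $L(\pi^\eta)\le C(1-\delta)/\eta^2$. The choice $\eta=(1-\delta)^{1/3}$ gives the upper bound.

Now take any $\pi$ with $c\le\bar c/4$. If $(i-1)c^2\le1/(4K)$, then part 1 gives $\bar V-V_i=\bar c-c-\V_i\ge\bar c/2$. This covers at least the first $1/(4Kc^2)$ agents. Since $1-\delta^n\ge\frac12\min\{1,n(1-\delta)\}$,
\begin{equation}\label{eq:Llower}
L(\pi)\ge C^{-1}\min\{1,(1-\delta)/c^2\}\qquad\text{if }c\le\bar c/4,
\end{equation}
where the minimum is one if $c=0$. If also $c\le(1-\delta)^{1/3}$, the right side is at least $C^{-1}(1-\delta)^{1/3}$. In all other cases $c$ itself is at least $C^{-1}(1-\delta)^{1/3}$. The lower bound follows from \eqref{eq:split}.

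\emph{Part 3.} Both terms tend to zero, so \eqref{eq:Llower} gives $Lc^2\ge(1-\delta)/C$ for $\delta$ near one. The upper bound on each term then gives the lower bound on the other.
\end{proof}

From now on we work in the binary environment, and $\langle q\rangle$ denotes the unit mass at $q$. We have
\begin{equation}\label{eq:oplus}
x\oplus q-x=\frac{x(1-x)(q-\mu)}{\mu(1-\mu)N(x,q)}.
\end{equation}
The ratio $b(q)/(q-\mu)^2$ extends to a continuous positive function on $[0,1]$, with value $f(\mu)/2$ at $\mu$. Hence $k$ is continuous and positive on $(0,1)\times[0,1]$, and it is bounded by \eqref{eq:basic}. For $q\ne\mu$, write
\[
k(x,q)=m(q)\,|F(x\oplus q)-F(x)|,\qquad m(q)=\frac{|q-\mu|}{\mu(1-\mu)b(q)}.
\]
In particular,
\begin{equation}\label{eq:floor}
k(x,0)+k(x,1)\ge\min\{m(0),m(1)\}\,\big(F(1)-F(0)\big)>0 .
\end{equation}
Since $r''=-f$ and $r(0)=r(1)=0$, the ratio $r(x)/(x(1-x))$ lies between two positive constants. Therefore
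\begin{equation}\label{eq:w}
C^{-1}F(1-F)\le w\le C\,F(1-F).
\end{equation}
Thus $w$ is bounded and positive on $(0,1)$.

\begin{lemma}\label{lem:limit}
Let $\pi_n$ have private values $c_n>0$ and profiles $\lambda_n$, and let $L_n$ be its learning loss at discount factor $\delta_n$. Suppose that $c_n\to0$, that $(1-\delta_n)/c_n^2\to0$, and that $\lambda_n\to\lambda$ weakly. Then
\[
\liminf_n\frac{c_n^2\,L_n}{1-\delta_n}\ge J(\lambda).
\]
If $\lambda_n(\{0\})$ and $\lambda_n(\{1\})$ are bounded away from zero, the ratio converges to $J(\lambda)$.
\end{lemma}

\begin{proof}
Fix $I=[\zeta,1-\zeta]$ with $0<\zeta<\min\{\mu,1-\mu\}$. Let $h$ be the $C^2$ function on $(0,1)$ with $h''=-2r/\sigma_\lambda^2$ and $h(\zeta)=h(1-\zeta)=0$. Integrating twice,
\[
h(\mu)=\int_I\frac{(\min\{x,\mu\}-\zeta)(1-\zeta-\max\{x,\mu\})}{1-2\zeta}\cdot\frac{2r(x)}{\sigma_\lambda^2(x)}\,dx .
\]
By monotone convergence, $h(\mu)\uparrow J(\lambda)$ as $\zeta\downarrow0$. Until the last step of each bound, $\zeta$ is fixed and $n\to\infty$.

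Under $\pi_n$, let $P$ be the probability of action $1$ at public belief $x$, and let $D=c_nd_{\lambda_n}(x)$. The public belief moves by $x(1-x)D/P$ with probability $P$, and by $-x(1-x)D/(1-P)$ otherwise. By Lemma~\ref{lem:small}, $P\to F(x)$ uniformly. Since $k$ is uniformly continuous on $I\times[0,1]$, we also have $d_{\lambda_n}\to d_\lambda$ uniformly on $I$. So, uniformly on $I$, the step is $O(c_n)$, has mean zero, and has variance $c_n^2\sigma_\lambda^2(x)(1+o(1))$. Taylor's formula gives
\[
h(x)-\E[h(x_{i+1})\mid x_i=x]=c_n^2\,r(x)\,(1+o(1))\quad\text{uniformly on }I .
\]
Let $T$ be the first $i$ with $x_i\notin I$. Summing, we obtain, uniformly in $j$,
\[
(1+o(1))\,c_n^2\,\E\sum_{i<T\wedge j}r(x_i)=h(\mu)-\E h(x_{T\wedge j}).
\]
The stopped belief stays within $O(c_n)$ of $I$, so the right side is bounded. As $r$ is bounded away from zero on $I$, it follows that $\E T=O(c_n^{-2})$. Moreover $h(x_T)=O(c_n)$. By Markov's inequality, therefore,
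\begin{equation}\label{eq:core}
c_n^2\,\E\sum_{i<T\wedge j_n}r(x_i)\to h(\mu)\qquad\text{whenever }j_nc_n^2\to\infty .
\end{equation}
This includes the case $j_n=\infty$.

For the lower bound, choose $j_n$ with $j_nc_n^2\to\infty$ and $j_n(1-\delta_n)\to0$, so that $\delta_n^{j_n}\to1$. Given $x_i=x\in I$, the posterior of agent $i$ has mean $x$ and, by \eqref{eq:basic}, variance $O(c_n)$. Her expected loss is thus $r(x)-O(c_n)=r(x)(1+o(1))$. All losses are nonnegative, so \eqref{eq:core} bounds the lower limit below by $h(\mu)$. Now let $\zeta\downarrow0$.

For the upper bound, \eqref{eq:floor} gives an $\varepsilon>0$ with $d_{\lambda_n}\ge\varepsilon$ on $(0,1)$ for all $n$. Apply Lemma~\ref{lem:H} from time $T$, with $D=\varepsilon c_n$ and $H(x_T)\le\sqrt\zeta$. This gives $c_n^2\,\E\sum_{i\ge T}r(x_i)\le C\sqrt\zeta/\varepsilon^2$. By \eqref{eq:loss} and \eqref{eq:core}, the upper limit is at most $h(\mu)+C\sqrt\zeta/\varepsilon^2$. Again let $\zeta\downarrow0$.
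\end{proof}

\begin{lemma}\label{lem:inj}
If two probability measures satisfy $d_\lambda=d_{\lambda'}$ on $(0,1)$, then $\lambda=\lambda'$.
\end{lemma}

\begin{proof}
As $x\to0$, we have $k(x,q)\to0$ for each $q<1$, while $k(x,1)$ has a positive limit. By bounded convergence, $\lambda(\{1\})=\lambda'(\{1\})$. In the same way, $\lambda(\{0\})=\lambda'(\{0\})$.

Pass to log odds. Let $y=\log\frac x{1-x}$ and $z(q)=\log\frac q{1-q}-\log\frac\mu{1-\mu}\in[-\infty,\infty]$. Then $x\oplus q$ has log odds $y+z(q)$. The derivative of $F(x)$ with respect to $y$ is $\varphi(y)=f(x)x(1-x)$, which is continuous and satisfies $0<\varphi(y)\le Ce^{-|y|}$. For $q\neq\mu$ we have $k(x,q)=m(q)\,|\int_0^{z(q)}\varphi(y+t)\,dt|$, and $k(x,\mu)=m_0\varphi(y)$ for a constant $m_0>0$. By Tonelli's theorem,
\[
d_\lambda(x)=\int_{\mathbb R}\varphi(y+t)\,M_\lambda(dt).
\]
Here $M_\lambda$ has an atom of size $m_0\lambda(\{\mu\})$ at zero. Its density is $\int_{\{z>t\}}m\,d\lambda$ at $t>0$ and $\int_{\{z<t\}}m\,d\lambda$ at $t<0$. The measure $M_\lambda$ is locally finite because $d_\lambda$ is finite, and it determines $\lambda$.

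Let $M=M_\lambda-M_{\lambda'}$. The atoms at $0$ and $1$ agree, so the density of $M$ tends to zero at $\pm\infty$. With $\check\varphi(y)=\varphi(-y)$, the hypothesis says that $M*\check\varphi=0$. The Fourier transform of $\check\varphi$ is analytic in a strip and nonzero at the origin, so it has finitely many zeros in each bounded real interval.

Take any Schwartz function $\chi$ whose transform has compact support. If this support avoids the zeros, then $\chi=\check\varphi*\chi_1$ for a Schwartz function $\chi_1$, and so $M*\chi=0$. The tempered distribution $\widehat M$ is therefore supported on the zeros. It follows that, for every such $\chi$, whether or not the support avoids the zeros, the transform of $M*\chi$ has finite support. Thus $M*\chi$ is a finite sum of polynomials times imaginary exponentials. It tends to zero at infinity, so it is zero. Hence $\widehat M=0$, and $M=0$.
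\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} For each $x$, the map $\lambda\mapsto d_\lambda(x)$ is linear and weakly continuous. So $J$ is convex and, by Fatou's lemma, lower semicontinuous. It attains its minimum on the compact set of probability measures. We have $J^*>0$ because $k$ is bounded, and $J^*<\infty$ by \eqref{eq:floor}. Since $d\mapsto d^{-2}$ is strictly convex and $w>0$, all minimizers have the same continuous function $d_\lambda$. Lemma~\ref{lem:inj} gives uniqueness.

The function $J$ is homogeneous of degree $-2$, so $J(\lambda^*+t\langle q\rangle)\ge(1+t)^{-2}J^*$ for $t>0$. Equivalently,
\[
\int_0^1w(x)\,\frac{d_{\lambda^*}(x)^{-2}-(d_{\lambda^*}(x)+tk(x,q))^{-2}}{t}\,dx\le\frac{1-(1+t)^{-2}}t\,J^* .
\]
Monotone convergence as $t\downarrow0$ gives \eqref{eq:foc}. By Tonelli's theorem, $\int\psi_{\lambda^*}d\lambda^*=J^*$, so equality holds almost everywhere. Conversely, suppose that $J(\lambda)<\infty$ and \eqref{eq:foc} holds. The tangent inequality for $d^{-2}$ gives $J(\lambda')\ge3J(\lambda)-2\int\psi_\lambda\,d\lambda'\ge J(\lambda)$ for every probability measure $\lambda'$.

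\emph{Parts 2 and 3.} We treat the objective $c+\gamma L$ for any $\gamma>0$. The theorem is the case $\gamma=1$. Let $t^*=(2\gamma J^*)^{1/3}$. This is the unique minimizer of $t+\gamma J^*/t^2$ over $t>0$, and the minimum is $\frac32t^*$.

We first construct information structures. Let $\lambda$ be finitely supported, with atoms at $0$ and $1$ and none at $\mu$. For small $t>0$, give each $q$ in its support the probability $t\lambda(\{q\})/b(q)$. Put the remaining probability, which is $1-O(t)$, on the one belief that makes the mean equal to $\mu$. That belief is $\mu+O(t)$. The resulting structure has private value $t+O(t^2)$, and its profile tends to $\lambda$ in total variation. With $t=t^*(1-\delta)^{1/3}$, Lemma~\ref{lem:limit} gives
\[
\frac{c+\gamma L}{(1-\delta)^{1/3}}\to t^*+\frac{\gamma J(\lambda)}{(t^*)^2}.
\]
Here $J(\lambda)$ can be made arbitrarily close to $J^*$. To see this, take finitely supported $\lambda^j\to\lambda^*$ with no mass at $\mu$, and consider $(1-2\varepsilon)\lambda^j+\varepsilon\langle0\rangle+\varepsilon\langle1\rangle$. By \eqref{eq:floor} and dominated convergence, its value under $J$ has a limit in $j$ that is at most $(1-2\varepsilon)^{-2}J^*$. Therefore
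\begin{equation}\label{eq:upper}
\limsup_{\delta\to1}\ (1-\delta)^{-1/3}\inf_\pi\,(c+\gamma L)\le\tfrac32t^*.
\end{equation}

Now take any family along which the ratio of $c+\gamma L$ to its infimum tends to one. Such families exist because the infimum is positive. By \eqref{eq:upper}, part 3 of Theorem~\ref{thm:rate}, and compactness, every sequence $\delta_n\to1$ has a subsequence along which $c/(1-\delta_n)^{1/3}\to t\in(0,\infty)$ and the profiles converge to some $\lambda$. Along this subsequence, Lemma~\ref{lem:limit} gives
\[
\liminf_n\frac{c+\gamma L}{(1-\delta_n)^{1/3}}\ge t+\frac{\gamma J(\lambda)}{t^2}\ge\tfrac32t^* .
\]
By \eqref{eq:upper}, equality holds throughout. This forces $\lambda=\lambda^*$ and $t=t^*$, which proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Write $d=d_{\lambda^*}$ and $\psi=\psi_{\lambda^*}$.

\emph{Part 1.} We know that $\psi(1)\le J^*<\infty$. For $q>\mu$,
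\[
\psi(q)=\frac{m(q)}{m(1)}\,\psi(1)-m(q)\int_0^1\frac{w(x)}{d(x)^3}\,\big[F(1)-F(x\oplus q)\big]\,dx .
\]
The function $m$ is positive and Lipschitz near $1$. By \eqref{eq:w}, the hypothesis, and the boundedness of $k$, the ratio $w/d^3$ is bounded away from zero. For $x\le1/2$,
\[
F(1)-F(x\oplus q)\ge(\min f)\,\frac{(1-x)(1-q)}{(1-\mu)N(x,q)}\ge C^{-1}\frac{1-q}{x+1-q}.
\]
Hence, for $q<1$ close enough to $1$,
\[
\psi(q)\le J^*+C(1-q)-C^{-1}(1-q)\log\frac1{2(1-q)}<J^* .
\]
By Theorem~\ref{thm:sharp}, $\lambda^*$ puts no mass on some interval $(1-\varepsilon,1)$. Suppose that it had no atom at $1$. Then \eqref{eq:oplus} would give $d(x)=O(x)$ near zero, and so $J^*=\infty$. Thus $1$ is an isolated atom. The argument at $0$ is symmetric.

By \eqref{eq:floor}, $w/d^3$ is now also bounded above. Consider
\[
b(q)\big(J^*-\psi(q)\big)=J^*b(q)-\frac{q-\mu}{\mu(1-\mu)}\int_0^1\frac{w(x)}{d(x)^3}\,\big[F(x\oplus q)-F(x)\big]\,dx .
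\]
For complex $q$ near a point of $(0,1)$, the denominator $N(x,q)$ stays away from zero and $x\oplus q$ stays close to $[0,1]$, uniformly in $x$. So if $F$ is analytic, the displayed function is analytic on $(0,1)$. It is positive near both endpoints, and therefore has finitely many zeros. The measure $\lambda^*$ is concentrated on these zeros and on $\{0,1\}$.

\emph{Part 2.} If $f$ is constant, then $b(q)=f\cdot(q-\mu)^2/2$, and \eqref{eq:oplus} gives
\[
k(x,q)=\frac{2x(1-x)}{\mu^2(1-\mu)^2N(x,q)}.
\]
For $x\ne\mu$, the function $N(x,\cdot)$ is positive, affine, and nonconstant, so $k(x,\cdot)$ is strictly convex. Suppose that $\lambda^*$ had mass in $(0,1)$. The measure on $\{0,1\}$ with the same mean would raise $d(x)$ at every $x\ne\mu$ and so lower $J$, a contradiction. If $\mu=F(1/2)=1/2$, then $J$ is invariant under $q\mapsto1-q$. Uniqueness gives $\lambda^*=\lambda^0:=\frac12\langle0\rangle+\frac12\langle1\rangle$, which is the profile of $\pi^\eta$.

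\emph{Part 3.} In this part, $C$ denotes absolute constants. Let $\Phi$ be the standard normal distribution function, and let $\beta(Z)=\int_0^Z(\Phi(y)-\frac12)\,dy$. Then
\[
b(q)=s\,\beta\big(|q-\tfrac12|/s\big),\qquad\beta(Z)\ge C^{-1}\min\{Z,Z^2\},
\]
and $Z/2-\beta(Z)$ increases to $1/\sqrt{2\pi}>1/3$. By \eqref{eq:basic}, $|F(x\oplus q)-F(x)|\le\min\{1,C|q-\frac12|/s\}$. Hence $k\le C$ uniformly in $s$.

Write $x=\frac12+st$. The function $r$ is $1$-Lipschitz, so $r(x)\le2x(1-x)$ and
\[
w(x)\le4\Phi(t)(1-\Phi(t))\le4e^{-t^2/2}.
\]
On $|t|\le1$ we have $r(x)\to1/4$ uniformly as $s\to0$. So $w\ge1/C$ there for small $s$.

For $q>\frac12$, the symmetric measure $\nu_q=\frac12\langle q\rangle+\frac12\langle1-q\rangle$ has
\[
d_{\nu_q}(x)=\frac{2(q-\frac12)}{b(q)}\,\big[F(x\oplus q)-F(x\oplus(1-q))\big].
\]
This formula gives three limits as $s\to0$.
\begin{enumerate}
\item[(i)] For fixed $\varepsilon\in(0,\frac12)$, we have $d_{\nu_q}(x)\to4$ uniformly over $q\ge\frac12+\varepsilon$ and $|x-\frac12|\le\varepsilon/2$.
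\item[(ii)] The function $d_{\lambda^0}$ is constant in $x$ and tends to $4$. Hence $J^*\le J(\lambda^0)\le Cs$ for small $s$.
\item[(iii)] For fixed $Z$, let $\nu'=\nu_{1/2+Zs}$. Uniformly on $|t|\le Z/2$,
\[
d_{\nu'}(x)\to\frac{2Z\,[\Phi(t+Z)-\Phi(t-Z)]}{\beta(Z)}\ \ge\ \frac{2Z\,(1-2e^{-Z^2/8})}{Z/2-1/3}\ \ge\ 4+\frac2Z,
\]
where the inequalities hold for all large $Z$.
\end{enumerate}

By uniqueness, $\lambda^*$ is symmetric about $\frac12$. Suppose that the claimed convergence fails. Then there are $\varepsilon\in(0,\frac12)$ and $\xi>0$ such that $\lambda^*(\{|q-\frac12|\ge\varepsilon\})\ge2\xi$ along a sequence $s\to0$. Let $\nu$ be the conditional distribution of $\lambda^*$ on this set. It is a mixture of the measures in (i). For a large fixed $Z$, define
\[
\lambda'=\lambda^*+\xi(\nu'-\nu)+s\lambda^0 .
\]
This measure has mass $1+s$ and satisfies $\lambda'\ge\xi\nu+s\lambda^0$. For small $s$, we split the integral $J(\lambda')$ into three regions.

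On $|t|\le Z/2$, (i) and (iii) give $d_{\lambda'}\ge d+\xi/Z$. We have $d\le C$, and $w\ge1/C$ on $|t|\le1$. So the contribution of this region is at most $J^*-s\xi/(CZ)$. Where $|t|>Z/2$ and $|x-\frac12|\le\varepsilon/2$, (i) gives $d_{\lambda'}\ge\xi$, and the contribution is at most $Cs\,\xi^{-2}e^{-Z^2/8}$. Elsewhere, (ii) gives $d_{\lambda'}\ge s$, and the contribution is at most $4s^{-2}e^{-\varepsilon^2/(8s^2)}=o(s)$.

If $Z$ is large enough, there is thus a $\kappa>0$ such that $J(\lambda')\le J^*-\kappa s$ for all small $s$ in the sequence. Since $J^*\le Cs$,
\[
J\Big(\frac{\lambda'}{1+s}\Big)=(1+s)^2J(\lambda')\le J^*-\kappa s+O(s^2)<J^*,
\]
a contradiction. This proves the convergence. Every informative mixture of full and no information has the profile $\lambda^0$, and $\lambda^0\ne\lambda^*$ for small $s$. The last claim follows from part 3 of Theorem~\ref{thm:sharp}.
\end{proof}

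\end{document}
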